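# Efficient Theory Recovery after Random Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logic program that has lost $k$ bits can be recovered from $m$ examples with expected error about $k/m$, by a search exponential in $k$. We ask whether the search can be avoided when the lost clauses were chosen at random, and show that it can. For every program with proofs of bounded size, every example distribution and every fixed deletion rate below 100%, a polynomial-time learner attains error $(k+1)/m$ up to logarithmic factors. Under standard complexity assumptions the result fails if an adversary chooses the deletions, if proofs have logarithmic size, or if the learner must stay within the original hypothesis language.

## 1 Introduction

Parson, Khan and Muggleton [15] studied *theory recovery*, in which a learner uses examples to repair a logic program that has lost some of its clauses. For missing definitions containing $k$ bits, they bounded the expected error after $m$ examples by

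$$\frac{1.51+2\ln m+k\ln 2}{m}. \tag{1}$$

The proof has the learner search a number of hypotheses proportional to $2^k m$. Their experiments took a different route: a percentage of the clauses was deleted, and the logical back-propagation of Progol 5.0 used the surviving clauses to infer replacements.

Bound (1) depends only on how much information is missing. We ask whether the computational cost of attaining it depends on *how the information went missing*. After random deletion, the surviving clauses are a random sample of the target program. We show that such a sample, even one of 1%, lets a polynomial-time learner match (1) up to logarithmic factors, provided proofs have bounded size. If an adversary deletes the same fraction, efficient learning can require an arbitrarily high power of $k$ examples.

Earlier work on theory revision gives sample bounds and hardness results for arbitrary faults [8], and efficient algorithms that use queries [7]. The closest work we know concerns optimisation with advice about a solution. Cohen-Addad et al. [3] treat Max-Cut. Ghoshal, Makarychev and Makarychev [6] treat high-degree Max 2-Lin and nearly satisfiable high-degree Max 3-Lin, and prove conditional hardness for Max 4-Lin even at high degree. Bampis, Escoffier and Xefteris [2] allow any fixed arity $r$, but need $\Omega(n^r)$ constraints on $n$ variables. We show that for prediction, a nearly linear number of examples suffices at every fixed arity, with no density condition.

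Section 2 states the new bound. Section 3 shows why its conditions are needed, and Section 4 concludes. The learner is described in Appendix A and analysed in Appendix B.

## 2 A Polynomial-Time Error Bound

Subsection 2.1 recalls what known methods give when the deleted clauses are arbitrary. Subsection 2.2 makes the deletion random.

### 2.1 Arbitrary Deletion

**The Model.** Let $X$ be a countable set of instances and $\mathcal C$ a set of $M\ge1$ candidate clauses. There may also be a fixed trusted program, which is never damaged. Each $x\in X$ has a family $\mathcal E(x)$ of *explanations*: the sets of candidate clauses used in its possible proofs. A program $H\subseteq\mathcal C$ covers $x$ if and only if it contains a member of $\mathcal E(x)$.

Our only structural assumption is that every explanation has at most $w$ clauses, where $w\ge1$. For example, the base-$n$-string language of [15] has clauses such as `p2(one(A)) :- p1(A)`. On strings of length at most $l$, every program in that language has $w\le l$, however many predicates and function symbols it uses. The assumption also holds for any definite program run with a limit of $w$ resolution steps.

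The learner can list $\mathcal E(x)$, which has at most $K\le(M+1)^w$ members. Running times below exclude this listing. For fixed $w$ it takes polynomially many calls to a theorem prover.

The teacher fixes a target $T\subseteq\mathcal C$ and a distribution $D_X$. The learner receives a damaged program $B\subseteq T$ and $m$ independent draws from $D_X$, labelled positive or negative by $T$. It may output any efficiently evaluable classifier. The error is the $D_X$-probability of disagreement with $T$, and $EE(m)$ is its expectation. As in [15], $c$ missing clauses carry $k=c\log_2M$ bits.

**Expected Error.** For each $Z\subseteq\mathcal C\setminus B$ of size at most $w$, consider the attribute "$Z=\pi\setminus B$ for some $\pi\in\mathcal E(x)$". The target is a disjunction of at most $(c+1)^w$ of these attributes. Haussler's greedy covering algorithm [9] therefore gives the following.

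**Theorem 1.** *If any $c$ clauses are deleted, a polynomial-time learner achieves, for $m\ge2$,*

$$EE(m)=O\!\left(\frac{(c+1)^w\,w\log(M+1)\log m}{m}\right).$$

Section 3 shows that, under a cryptographic assumption, the exponent of $c$ must grow with $w$.

### 2.2 Random Deletion

**The Modified Model.** After $T$ and $D_X$ are fixed, each clause of $T$ is deleted independently with probability $p<1$. Write

$$c=p|T|,\qquad \delta=\min(1/2,\,1-p).$$

The expectation $EE(m)$ now includes the deletion and the learner's coins. The learner knows $p$, $w$ and $M$, but need not know $|T|$.

A *$\rho$-random subset* contains each element independently with probability $\rho$. The surviving clauses supply many independent subsets of this kind.

**Lemma 1.** *Let $0<\rho\le\delta/N$. From $B$ the learner can generate $B_0\subseteq B$ and sets $P_1,\dots,P_N$ with the following properties. The set $U=T\setminus B_0$ satisfies $\mathbb E|U|\le2c$. Given $B_0$, the $P_i$ are independent $\rho$-random subsets of $U$.*

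*Proof.* If $p\ge1/2$, take $B_0=\emptyset$. Otherwise set aside each clause of $B$ independently with probability $p/(1-p)$, and let $B_0$ be the rest. A clause of $T$ is then deleted with probability $p$ and set aside with probability $p$. In both cases $\mathbb E|U|\le2c$ and, given $B_0$, the set $B\setminus B_0$ is a $\delta$-random subset of $U$.

Activate each clause of $B\setminus B_0$ independently with probability $(1-(1-\rho)^N)/\delta\le1$. For each active clause, draw $N$ independent bits of mean $\rho$, conditioned on not all being zero. Put the clause in $P_i$ when the $i$th bit is one. Each clause of $U$ now has the required membership distribution, independently of the others. ∎

**Expected Error.** The following is our main result.

**Theorem 2.** *Let*

$$\ell=\lceil\log_2(200wm(M+1)^w)\rceil,\qquad Q=\lceil12w\ell^3/\delta\rceil^w.$$

*There is a randomised learner such that, for every $T$ and $D_X$,*

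$$EE(m)\le\frac{(1+c)\,Q^{7w+3}}{m}. \tag{2}$$

*Its running time, and the time to evaluate its hypothesis, are bounded by a fixed polynomial in $m$, $K$, $|B|$, $w$ and $\log M$. The same bound holds when $c$ is an integer and exactly $c$ clauses are deleted uniformly at random.*

*Proof.* See Appendix B. ∎

For fixed $w$ and $p$, the right side of (2) is $(1+c)\,\mathrm{polylog}(Mm)/m$. Thus random deletion reduces the $c^w$ of Theorem 1 to $c$.

The learner does not try to identify the missing clauses. It shortens the explanations while approximately preserving which examples $T$ covers. It first discards explanations that, together with some surviving clauses, prove a negative example. It then selects a few sets of clauses and assumes them in the remaining explanations. Assumed clauses may be false, but the first operation makes them nearly harmless. After $w$ such steps all remaining explanations are empty, so coverage can be decided without knowing $T$.

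## 3 Limits of the Bound

Theorem 2 uses random deletion, short proofs and hypotheses outside the original language. We show that none of the three can simply be dropped. The reductions adapt known ideas: hardness from local generators [4], and exhaustive enumeration of advice [2, 6].

### 3.1 Adversarial Deletion and Longer Proofs

We use the *local pseudorandom generator assumption*, in the form stated by Daniely and Vardi [4]. It says that for every $s>1$ there are $r$ and $\phi:\{0,1\}^r\to\{0,1\}$ with the following property. Choose $y\in\{0,1\}^n$ uniformly, and choose $n^s$ independent uniform $r$-tuples $x$ of distinct indices. Given the tuples, no probabilistic polynomial-time algorithm distinguishes the labels $\phi(y_x)$ from independent fair bits with advantage greater than $1/3$.

**Theorem 3.** *Make this assumption, and fix an integer $s\ge1$ and $0<p<1$. In each of the following settings there is a family of problems, indexed by $n$, on which no polynomial-time learner achieves expected error at most $1/10$ from $n^s$ examples.*

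*(a) $w$ is constant, $M=O(n)$, and an adversary deletes $n$ clauses, forming at most a fraction $p$ of $T$.*

*(b) Deletion is random at rate $p$, $w=O(\log n)$, $M=O(n\log n)$ and $K=n^{O(1)}$.*

*Proof.* Take $r$ and $\phi$ for exponent $s+1$. The candidates are facts $bit(i,j,v)$, for $i\le n$, $j\le q$ and $v\in\{0,1\}$. The target consists of the facts $bit(i,j,y_{ij})$, for independent fair bits $y_{ij}$. Put $y_i=\bigoplus_j y_{ij}$.

The explanations of a tuple $x$ are the sets $\{bit(i,j,v_{ij}):i\in x,\ j\le q\}$ whose $r$ parities satisfy $\phi$. A trusted program expresses this with one clause for each satisfying pattern. Thus $w=rq$, $K\le2^{rq}$, and the label of $x$ is $\phi(y_x)$.

For (a), take $q=1$, add $\lceil n/p\rceil$ irrelevant facts to $\mathcal C$ and $T$, and delete all the $bit$ facts. Then $B$ is independent of $y$.

For (b), take the least $q$ with $n(1-p)^q\le0.01$. With probability at least $0.99$, every $i$ loses a fact. Given any such deletion pattern, the surviving values are uniform and independent of $y$. Hence $B$ can be simulated without knowing $y$, changing the joint distribution by at most $0.01$ in total variation.

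Suppose the learner exists. Train it on the simulated $B$ and $n^s$ labelled tuples, and accept if it makes at most 30 errors on 100 further tuples. With labels $\phi(y_x)$, the expected number of errors is at most 11. Markov's inequality gives acceptance probability at least $20/31$. With fair labels, Hoeffding's inequality bounds that probability by $e^{-8}$. The advantage exceeds $1/3$. ∎

### 3.2 Recovery within the Original Language

The randomised *Strong Exponential Time Hypothesis* (see [10]) says that there is no $\gamma>0$ such that, for every $w$, $w$-SAT on $n$ variables has a bounded-error algorithm running in time $O(2^{(1-\gamma)n})$.

**Theorem 4.** *Assume this hypothesis and fix $0<p<1$. For some $w$, no polynomial-time learner that outputs a subset of $\mathcal C$ achieves $EE(m)\le M^{O(1)}/\sqrt m$ under random deletion at rate $p$.*

*Proof.* Suppose such a learner exists for every $w$. Given a $w$-CNF formula on $n$ variables, take the $2n$ candidates $val(i,v)$. For each variable $i$, create a positive instance with explanations $\{val(i,0)\}$ and $\{val(i,1)\}$. For each clause, create a negative instance whose only explanation is the assignment falsifying that clause. Let $D_X$ be uniform on these $N=n^{O(1)}$ instances.

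Every satisfying assignment is a target with these labels. Conversely, every $H\subseteq\mathcal C$ of zero error contains a satisfying assignment. Polynomially many examples give $EE(m)\le1/(4N)$, and hence zero error with probability at least $3/4$.

Choose a $(1-p)$-random set $I$ of variables. Stop if $|I|>(1-p/2)n$, which has probability $o(1)$. Otherwise run the learner with each assignment to $I$ as $B$, and check its output. If the formula is satisfiable, one of these runs is the genuine experiment for a fixed satisfying assignment. We therefore decide $w$-SAT in time $2^{(1-p/2)n}n^{O(1)}$ for every $w$, a contradiction. ∎

## 4 Conclusions

The amount of missing information does not determine how many examples an efficient learner needs. For programs with short proofs, random loss of 99% of the clauses can be repaired from nearly linearly many examples. Under the assumption of Theorem 3, adversarial loss of 1% cannot. Theorem 4 also links the two mechanisms contrasted in [15]: efficient theory recovery in general needs some extension of the hypothesis language, such as predicate invention.

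The result is asymptotic. The logarithmic factor in (2) has exponent $O(w^2)$, so the bound says nothing about programs as small as those tested in [15]. Like (1), it uses both positive and negative examples, whereas those experiments used only positive ones. Reducing the exponent to $O(w)$ and removing the need for negative examples remain open.

## A The Learner: Recovery by Shortening Explanations

Put $\rho=Q^{-1/w}$ and $\zeta=1/(50w)$. Since $\ell\ge9$ and $Q\ge(24w\ell^3)^w$, we have

$$2\ell^2/Q\le\zeta,\qquad 2^{w+2}\ell\le Q,\qquad 1200w^2\ell^3\le Q^2. \tag{3}$$

Apply Lemma 1 with $N=12w\ell^3$, and call the sets $P_i$ *probes*. The learner knows $B_0$ and the probes, but not $U$.

A *table of width $d$* assigns to each instance $x$ a family $\mathcal F(x)$ of subsets of $\mathcal C$, each of size at most $d$. A set $A$ *accepts $x$ in $\mathcal F$* if it contains a member of $\mathcal F(x)$. The initial table is

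$$\mathcal F^{(w)}(x)=\{\pi\setminus B_0:\pi\in\mathcal E(x)\}.$$

In this table $U$ accepts exactly the instances covered by $T$.

**A Shortening Step.** The input is a table $\mathcal F$ of width $d\ge1$, distributions $D^+$ and $D^-$ on the positive and negative training examples, and a guess $u\le2M$ at an upper bound for $|U|$.

The *scales* are the powers of two $t$ with $1\le t\le u/\zeta$. There are at most $\ell$ scales, and their sum is at most $100wu$. For each scale $t$, do the following.

1. *Refutation.* Form $2\ell$ batches. Each consists of an unused probe $P$ and $Q^{7d}t$ independent draws from $D^-$. A batch *refutes* a set $\pi$ if, for one of its draws $z$, the set $P\cup\pi$ accepts $z$ in $\mathcal F$ but $P$ does not. Let $\mathcal F_t(x)$ consist of the members of $\mathcal F(x)$ refuted by none of these batches.

2. *Promotion.* Give weight $\lambda(S)=2^{-\ell}$ to the empty set and to each distinct set $S$ occurring in $\mathcal F_t(x)$ for a positive training example $x$. Say that $S$ *completes $x$ over $A$* if some $\pi\in\mathcal F_t(x)$ satisfies $\pi\cap S\ne\emptyset$ and $\pi\subseteq S\cup A$. Let $\Lambda_A(x)$ be the total weight of these sets $S$.

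   Perform $\ell$ rounds. In each round take an unused probe $P$, and call a positive example $x$ *open* if $\Lambda_P(x)<1$. For each $S$, find the $D^+$-mass of the open examples that $S$ completes over $P$. Simultaneously double every $\lambda(S)$ for which this mass is at least $1/(Q^2t)$. This is a batch version of promotion in Winnow [11].

3. *Selection.* Draw $Q^3t$ sets independently, with probabilities proportional to $\lambda$. These are the *seeds* of scale $t$.

The new family $\mathcal F'(x)$ consists of all sets $\pi\setminus S$ such that, for some scale $t$, we have $\pi\in\mathcal F_t(x)$ and $S$ is a seed of scale $t$ meeting $\pi$. We also put $\emptyset$ in $\mathcal F'(x)$ if $\emptyset\in\mathcal F(x)$. The table $\mathcal F'$ has width $d-1$ and is defined on all of $X$.

**A Run.** Applying $w$ steps to the initial table gives a table $\mathcal F^{(0)}$ of width zero. The corresponding *weak hypothesis* predicts positive exactly when $\emptyset\in\mathcal F^{(0)}(x)$.

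A run combines weak hypotheses by boosting [5]. Give each training example weight one, and repeat the following $4\ell$ times. Normalise the positive and negative weights to obtain $D^+$ and $D^-$. Build a weak hypothesis from the initial table, and multiply by four the weight of every example it misclassifies. The run returns the majority vote, with ties negative. It uses at most $4\ell\cdot w\cdot\ell\cdot3\ell=N$ probes.

**The Output.** If all training labels agree, return that constant. Otherwise perform a run for each $u=1,2,4,\dots$ satisfying

$$u\le2M,\qquad uQ^{7w+2}\le m/2.$$

Each run starts again from the same list of probes. Return the first result consistent with the training examples, or $B$ if there is none.

If no $u$ qualifies, the probes need not be generated. Otherwise $Q^{7w+2}\le m$, so all the repetition counts above are polynomial in $m$. Every table entry is a subset of an original explanation, so each family has at most $2^wK\le mK$ members. Tables are computed level by level on the training examples and, at prediction time, on the new instance. This gives the time bounds in Theorem 2.

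## B Proof of Theorem 2

### B.1 Two Facts about Random Subsets

Let $P$ be a $\rho$-random subset of $U$, and recall that $\rho^{-w}=Q$. The first lemma uses the fragment-counting argument of Park and Pham [14], which developed from [1]. The second is the planting argument used in [13].

The *residues* of a family $\mathcal G$ are the sets $G\setminus P$ with $G\in\mathcal G$. A residue is *minimal* if it properly contains no other residue.

**Lemma 2.** *A family of subsets of $U$, each of size at most $w$, has at most $Q$ distinct minimal residues in expectation.*

*Proof.* For each $A\subseteq U$ containing a member of the family, fix one such member $G_A$. Suppose $Z$ is a minimal residue, and put $A=P\cup Z$. Then $G_A$ exists and $G_A\setminus P\subseteq Z$. Minimality gives equality, so $Z\subseteq G_A$. Also $P=A\setminus Z$. The expectation is therefore at most

$$\sum_A\sum_{Z\subseteq G_A}\Pr(P=A\setminus Z)
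=\sum_A\Pr(P=A)\sum_{Z\subseteq G_A}\left(\frac{1-\rho}{\rho}\right)^{|Z|}\le\rho^{-w}.\qquad∎$$

**Lemma 3.** *Let $\nu$ be a finite measure on subsets of $U$ of size at most $w$, and put $f(A)=\nu\{\pi:\pi\subseteq A\}$. For every $\tau>0$,*

$$\sum_\pi\nu(\pi)\Pr\big(f(P\cup\pi)<\tau\big)\le Q\tau.$$

*Proof.* The set $P\cup\pi$ has the distribution of $P$ conditioned on $\pi\subseteq P$, an event of probability at least $1/Q$. The sum is therefore at most

$$Q\sum_\pi\nu(\pi)\Pr\big(\pi\subseteq P,\ f(P)<\tau\big)
=Q\,\mathbb E\big[f(P)\mathbf 1_{f(P)<\tau}\big]\le Q\tau.\qquad∎$$

### B.2 The Error of One Step

Let $\alpha(\mathcal F)$ be the $D^+$-mass that $U$ does not accept in $\mathcal F$. Let $\beta(\mathcal F)$ be the $D^-$-mass that $U$ accepts in $\mathcal F$.

**Lemma 4.** *Condition on $U$, the training examples and the history of a run before a step of width $d$. Suppose $|U|\le u$ and $\beta(\mathcal F)\le Q^{-7d-2}$. Then:*

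*(i) $\beta(\mathcal F')\le Q^{-7(d-1)-2}$ with probability at least $1-\zeta$;*

*(ii) $\mathbb E\,\alpha(\mathcal F')\le\alpha(\mathcal F)+4\zeta$.*

*Proof of (i).* Write $a=Q^{7d}$. Call a negative example *clean* if $U$ does not accept it in $\mathcal F$. Fix a scale $t$ and a set $J\subseteq\mathcal C\setminus U$ of size at most $w$. Say that $z$ *escapes a batch through $J$* if $z$ is clean and some $\pi\in\mathcal F(z)$ with $\pi\setminus U=J$ is not refuted by the batch.

For clean $z$, put

$$\mathcal G(z)=\{\sigma\cap U:\sigma\in\mathcal F(z),\ \sigma\setminus U=J\},$$

and otherwise put $\mathcal G(z)=\emptyset$. Consider a batch $P,z_1,\dots,z_{at}$ and a further independent draw $z_0$ from $D^-$. Let $\mathcal G=\bigcup_{i=0}^{at}\mathcal G(z_i)$. Call an index $i$ *essential* if some minimal residue of $\mathcal G$ arises from $\mathcal G(z_i)$ and from no other index. By Lemma 2, the expected number of essential indices is at most $Q$. By symmetry, index $0$ is essential with probability at most $Q/(at)$.

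Suppose $z_0$ escapes, with unrefuted explanation $\pi$. Choose a minimal residue $Z\subseteq(\pi\cap U)\setminus P$ of $\mathcal G$. If $Z$ arose from an index $i\ge1$, then $z_i$ would be clean and would have an explanation

$$\sigma\subseteq J\cup Z\cup P\subseteq\pi\cup P.$$

Since $P\subseteq U$ does not accept a clean example, the batch would refute $\pi$. Hence index $0$ is essential.

The expected $D^-$-mass escaping one batch through $J$ is thus at most $Q/(at)$. By Markov's inequality and independence of the batches, the mass escaping all $2\ell$ batches exceeds $2Q/(at)$ with probability at most $2^{-2\ell}$. The probability that this happens for any $t$ and $J$ is at most $\ell(M+1)^w2^{-2\ell}\le\zeta$. Suppose it happens for none.

If $U$ accepts a clean $z$ in $\mathcal F'$, then $\pi\setminus S\subseteq U$ for some scale $t$, some seed $S$ of that scale and some $\pi\in\mathcal F_t(z)$. So $z$ escapes every batch of scale $t$ through $J=\pi\setminus U$, which is a subset of $S$. The seeds of scale $t$ have at most $2^wQ^3t$ subsets in all. By (3),

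$$\beta(\mathcal F')\le\beta(\mathcal F)+\sum_t2^wQ^3t\cdot\frac{2Q}{at}
\le\frac{Q^{-2}+2^{w+1}\ell Q^4}{a}\le\frac{Q^5}{a}=Q^{-7(d-1)-2}.$$

*Proof of (ii).* Here mass means $D^+$-mass. Positive examples with $\emptyset\in\mathcal F(x)$ remain accepted. For each other positive example accepted by $U$, fix a nonempty $\pi(x)\in\mathcal F(x)$ contained in $U$.

Partition these examples into groups greedily. Choose a clause that belongs to $\pi(x)$ for the largest remaining mass of examples, remove those examples as a group, and repeat. There are at most $u$ groups. Assign a group to scale $t$ if its mass lies in $(1/(2t),1/t]$. We use three properties:

- The sets $\pi(x)$ in one group have a common clause.
- There are at most $2t$ groups of scale $t$.
- Among examples of scale $t$, any given clause belongs to $\pi(x)$ for mass at most $1/t$.

The last property follows from the greedy choice at the moment the first group of scale $t$ was removed. We now bound four possible losses by $\zeta$ each.

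*Small groups.* A group assigned to no scale has mass less than $\zeta/u$. These groups have total mass at most $\zeta$.

*Refutation.* Suppose a draw $z$, in a batch of scale $t$ with probe $P$, refutes $\pi(x)$. Since $P\cup\pi(x)\subseteq U$, the example $z$ is not clean. Moreover, $\pi(x)$ contains a minimal residue of $\{\sigma\in\mathcal F(z):\sigma\subseteq U\}$. That residue is nonempty, because $P$ does not accept $z$. Among examples of scale $t$, a given nonempty set is contained in $\pi(x)$ for mass at most $1/t$.

By Lemma 2, one draw therefore refutes the chosen explanations of an expected mass at most $\beta(\mathcal F)Q/t$ at scale $t$. Each scale has $2\ell at$ draws. The expected mass whose chosen explanation is refuted at its own scale is thus at most

$$2\ell^2a\,\beta(\mathcal F)\,Q\le2\ell^2/Q\le\zeta.$$

*Promotion.* Fix a group of scale $t$, and condition on the history before a promotion round. Let $Y$ consist of its examples with $\pi(x)\in\mathcal F_t(x)$ and $\Lambda_U(x)<1$. This set is determined before the new probe $P$ is used. All its members are open, since $\Lambda_P\le\Lambda_U$.

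For $x\in Y$, the set $\pi(x)$ completes over $P$ every $x'\in Y$ with $\pi(x')\subseteq P\cup\pi(x)$, because the two explanations share a clause. Apply Lemma 3 with $\nu(\pi)=D^+\{x\in Y:\pi(x)=\pi\}$ and $\tau=1/(Q^2t)$. The expected mass of $x\in Y$ for which $\lambda(\pi(x))$ fails to double is at most $1/(Qt)$. Summing over groups, rounds and scales gives at most $2\ell^2/Q\le\zeta$.

Every example not yet counted as lost finishes promotion at its scale with $\Lambda_U(x)\ge1$. Indeed, weights never decrease, so this holds if it held before some round. Otherwise $\lambda(\pi(x))$ doubles $\ell$ times and reaches one, and $\pi(x)$ completes $x$.

*Selection.* At each scale the initial total weight is at most one. In one promotion round, the increase is

$$\sum_{S\text{ doubled}}\lambda(S)\le Q^2t\sum_{x\text{ open}}D^+(x)\Lambda_P(x)\le Q^2t.$$

The final total is therefore at most $2\ell Q^2t$. If $\Lambda_U(x)\ge1$, the probability that none of the $Q^3t$ seeds completes $x$ over $U$ is at most

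$$e^{-Q/(2\ell)}\le2\ell/Q\le\zeta.$$

If a seed does complete $x$ over $U$, then $U$ accepts $x$ in $\mathcal F'$. Adding the four losses proves (ii). ∎

### B.3 Consistency

Let $u^*$ be the least power of two that is at least $\max(1,|U|)$, and put $b=u^*Q^{7w+2}$. Then $u^*\le2M$ and $u^*\le1+2|U|$. Suppose $b\le m/2$ and both labels occur in the sample. Consider the run with $u=u^*$.

Each weak hypothesis starts from a table with $\alpha=\beta=0$. Define $\Phi_d=\alpha(\mathcal F^{(d)})$ if $\beta(\mathcal F^{(j)})\le Q^{-7j-2}$ for all $d\le j\le w$, and $\Phi_d=1$ otherwise. Lemma 4 gives $\mathbb E\Phi_{d-1}\le\mathbb E\Phi_d+5\zeta$, so $\mathbb E\Phi_0\le1/10$.

At width zero, acceptance by $U$ coincides with the weak hypothesis. Its error under the normalised boosting weights is a convex combination of $\alpha(\mathcal F^{(0)})$ and $\beta(\mathcal F^{(0)})$, and so is at most $\Phi_0+Q^{-2}$. Given the earlier boosting rounds, the expected error is therefore at most $1/8$.

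It follows that the expected total boosting weight at the end is at most $m(11/8)^{4\ell}$. An example misclassified by the majority has weight at least $4^{2\ell}$. The run is thus inconsistent with probability at most

$$m(11/16)^{4\ell}\le m4^{-\ell}\le\frac1{m(M+1)}. \tag{4}$$

### B.4 Expected Error

We finish with a sample compression argument [12]. Condition on $B_0$ and the probes, which are independent of the sample. For a given $u$, the hypothesis of a run is determined by its seeds and the instances drawn in its refutation batches. Each seed, and each index into the sample, can be written in $\ell$ bits.

One step records at most

$$(2\ell Q^{7w}+Q^3)\cdot100wu\le300w\ell uQ^{7w}$$

items, and a run has $4\ell w$ steps. By (3), its description takes at most $uQ^{7w+2}$ bits. The runs with $u\le u^*$, together with the two constants, therefore have at most $2^{b+1}$ possible descriptions. Each description refers to at most $b$ examples.

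Suppose $b\le m/2$. For a fixed description, at least $m-b$ examples are independent of the hypothesis it defines. The probability that some description defines a consistent hypothesis of error greater than $\epsilon$ is at most $2^{b+1}e^{-\epsilon(m-b)}$. Integrating the minimum of this bound and one shows that the largest error of these consistent hypotheses has expectation at most

$$\frac{(b+1)\ln2+1}{m-b}\le\frac{2b}{m}.$$

The learner returns one of them unless the event in (4) occurs. If instead $b>m/2$, its error is trivially at most $2b/m$. Since $\mathbb Eu^*\le1+4c$,

$$EE(m)\le\frac{2(1+4c)Q^{7w+2}+1}{m}\le\frac{(1+c)Q^{7w+3}}{m}. \tag{5}$$

Finally, let $c=p|T|$ be an integer. Deleting exactly $c$ clauses uniformly is the independent model conditioned on exactly $c$ deletions. Since $c$ is the mode of the binomial distribution, this event has probability at least $1/(M+1)$. The failure probability in (4) therefore rises to at most $1/m$. The compression argument does not depend on the distribution of $B$. We still have $\mathbb E|U|\le2c$: for $p\ge1/2$ this is unchanged, and for $p<1/2$,

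$$\mathbb E|U|=c+(|T|-c)\frac{p}{1-p}=2c.$$

Hence (5) holds in this model too. ∎
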